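# An SLE₂ limit for random minimum cost assignment on the square lattice at almost every throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum cost assignment problem in which the sites are the vertices of the square lattice and each employee divides a workload between two adjacent sites. Equivalently, this is the minimum cost flow problem with independent random costs and independent random two-sided capacities. The data have densities satisfying regularity conditions that allow, for instance, Gaussian costs with uniform or exponential capacities. We prove that, given the optimal primal and dual solutions, the optimal basis is exactly a weighted uniform spanning tree, and that it has an infinite-volume limit. For almost every attainable value of the mean flow, the path in the limit tree from the origin to a remote vertex converges, after rescaling and a deterministic linear change of coordinates, to whole-plane SLE₂.

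## 1 Introduction

Tokuyama and Nakano [TN] studied how to assign employees to sites of prescribed capacities at minimum cost. Their algorithm maintains a dual solution, the *splitter*, and makes room for a new employee by shifting a chain of employees who are indifferent between two sites. We ask what such a chain looks like when the sites form a plane lattice and the data are random.

Put a site at every vertex of the box $\{0,\dots,L\}^2$, and an employee on every edge that has an interior endpoint. Edges are directed east or north. Employee $e$ has $2u_e$ working hours, and gives $u_e+f_e$ of them to the head of $e$ and $u_e-f_e$ to the tail. An interior site needs half of the total hours of its four employees, while a boundary site accepts any amount. An hour at the head costs $c_e-p_e$ more than an hour at the tail. Here $p=(p_1,p_2)$ is a fixed *subsidy*, and $p_e$ is $p_1$ for a horizontal edge and $p_2$ for a vertical one.

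Let $\Gamma_L$ be the graph obtained by merging the boundary sites into one node. The needs of the sites are met if and only if $f$ is a circulation on $\Gamma_L$, so we have a minimum cost flow problem.

**Problem 1.** Minimize $\sum_e (c_e-p_e)f_e$ over all circulations $f$ with $|f_e|\le u_e$.

All the $c_e$ and $u_e$ are independent. The costs have density $\rho$ and distribution function $F=1-\bar F$. The capacities have density $\sigma$ and tail $S(x)=\Pr(u_e>x)$. We assume the following throughout.

**(A1)** $\rho$ is continuous and positive on $\mathbf R$, has finite variance, and satisfies $\rho\le C\min(F,\bar F)^\alpha$ for some $C$ and some $0<\alpha\le1$.

**(A2)** For some $0<\bar u\le\infty$, the density $\sigma$ is continuous and positive on $[0,\bar u)$ and zero elsewhere, and $S\le C\sigma$ on $[0,\bar u)$.

Gaussian, logistic and Laplace costs satisfy (A1). Exponential capacities, and uniform capacities on $[0,1]$, satisfy (A2).

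**Definition 1.** The *optimal basis* $T_L$ is the set of edges with $|f_e|<u_e$ in the optimal solution.

**Definition 2.** The *throughput* $q(p)\in\mathbf R^2$ is the limit, as $L\to\infty$, of the expected average optimal flow on the horizontal and on the vertical edges.

The basis is almost surely a spanning tree. If a small amount of work must be moved from one site to another, the optimal solution changes exactly along the path that joins them in this tree.

Simulations suggest that paths of this kind are conformally invariant. Middleton [Mi] and Caracciolo et al. [CFG] measured fractal dimension close to $5/4$ for excitations of minimum cost perfect matchings on bipartite lattices, and [CFG] found agreement with the Schramm–Loewner evolution SLE₂. Caracciolo, Sicuro and Sportiello [CSS] study spanning trees in the assignment problem and their connection with SLE₂ in the Euclidean case. On the rigorous side, SLE₂ is the limit of the branches of the uniform spanning tree [LSW], and of loop-erased walk on any planar network whose random walk tends to Brownian motion [YY]. We know of no earlier proof of an SLE limit for a lattice flow or matching problem with independent random data.

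In this paper we give such a proof. Under (A1) and (A2), $T_L$ converges locally to a spanning tree $T$ of $\mathbf Z^2$. For Lebesgue almost every attainable throughput, the rescaled path in $T$ from the origin to a remote vertex converges to a linear image of whole-plane SLE₂. The laws of the data affect the limit only through the linear map. Table 1 summarizes the results. We do not settle any particular throughput, such as zero, nor the case of unit capacities.

| setting, under (A1) and (A2) | conclusion |
|---|---|
| finite connected graph without bridges | given the solution, the basis is a weighted uniform spanning tree (Theorem 1) |
| square lattice, every subsidy | the basis has a local limit $T$ (Proposition 1) |
| square lattice, almost every throughput | long paths of $T$ tend to a linear image of SLE₂ (Theorems 2 and 3) |

Table 1: Results

The weights in Theorem 1 depend on the optimal solution. They are therefore correlated at all distances, and they are not bounded away from zero. We control them by showing that the optimal solution also solves a strictly convex problem with independent data, whose second derivatives are the weights.

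## 2 A spanning tree interpretation

In this section $\Gamma=(V,E)$ is any finite connected graph without bridges, its edges are directed, and the $p_e$ are arbitrary real numbers. A *tension* is a vector $t=p+\nabla h$, where $h$ is a function on $V$ and $(\nabla h)_e=h(\text{head})-h(\text{tail})$. The potential $h$ plays the role of the splitter. The difference of two tensions is orthogonal to every circulation.

By linear programming duality, a feasible $f$ is optimal if and only if there is a tension $t$ such that

$$f_e=u_e \ \text{ if } t_e>c_e,\qquad f_e=-u_e\ \text{ if } t_e<c_e. \tag{2.1}$$

Such a tension satisfies (2.1) with every optimal $f$. We call $(t,f)$ an *optimal pair*.

**Lemma 1.** *Almost surely the optimal pair is unique, and $\{e:|f_e|<u_e\}=\{e:t_e=c_e\}$ is a spanning tree.*

*Proof.* Almost surely no signed sum of the $c_e-p_e$ over a cycle vanishes, and no signed sum of the $u_e$ over a cut vanishes. Hence the second set contains no cycle, and the first set meets every cut. By (2.1) the first is contained in the second, so they are the same spanning tree.

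Any optimal flow can be paired with any optimal tension, so this tree does not depend on the pair. It determines $t$. Then (2.1) determines $f$ off the tree, and hence everywhere. ∎

For $t\in\mathbf R$ and $|f|<\bar u$, define

$$P(t,f)=\begin{cases}1-F(t)S(f)& f\ge0,\\ \bar F(t)S(-f)& f\le 0.\end{cases}$$

As a function of $f$, this is the distribution function of the flow that a single random edge would carry under a fixed tension $t$. For $f\neq0$ put

$$a=-\partial_tP=\rho(t)S(|f|),\qquad b=\partial_fP=\begin{cases}F(t)\sigma(f)&f>0,\\ \bar F(t)\sigma(-f)&f<0,\end{cases}\qquad \kappa=\frac ab .$$

The *spanning tree with conductances* $\kappa_e$ is the random spanning tree that equals $\tau$ with probability proportional to $\prod_{e\in\tau}\kappa_e$.

**Theorem 1.** *Assume (A1) and (A2), and let $(t,f)$ be the optimal pair on a finite connected graph without bridges.*

*(a) Given $(t,f)$, the optimal basis is the spanning tree with conductances $\kappa(t_e,f_e)$.*

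*(b) The variables $U_e=P(t_e,f_e)$ are independent and uniform on $(0,1)$.*

*Proof.* Fix a spanning tree $\tau$. The numbers $(t_e)_{e\in\tau}$ are coordinates for the tensions, and $(f_e)_{e\notin\tau}$ are coordinates for the circulations. They identify the integral gradients with $\mathbf Z^\tau$ and the integral circulations with $\mathbf Z^{E\setminus\tau}$. Thus the Lebesgue measure $dt\,df$ that they define does not depend on $\tau$. Since there is no bridge, almost every circulation is nonzero on every edge.

Choose signs $s_e$ for $e\notin\tau$. Let $t$ be the tension equal to $c_e$ on $\tau$, and let $f$ be the circulation equal to $s_eu_e$ off $\tau$. Up to a null event, this pair is optimal with basis $\tau$ if and only if

$$u_e>|f_e|\ \ (e\in\tau),\qquad s_e(t_e-c_e)>0\ \ (e\notin\tau).$$

Given the data that define $(t,f)$, these are conditions on distinct unused variables. Multiplying their probabilities and collecting all choices of signs, we find that the optimal pair and the basis have joint density

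$$\prod_{e\in\tau}a(t_e,f_e)\prod_{e\notin\tau}b(t_e,f_e)=\prod_{e\in E}b_e\prod_{e\in\tau}\kappa_e. \tag{2.2}$$

This proves (a). Let $J(t,f)$ be the sum of (2.2) over $\tau$. It is the density of $(t,f)$.

Consider the map $\Pi(t,f)=(P(t_e,f_e))_{e\in E}$. Suppose $\Pi(t,f)=\Pi(t',f')$. Since $P$ is strictly decreasing in $t$ and strictly increasing in $f$, the numbers $t_e-t'_e$ and $f_e-f'_e$ have the same sign for each $e$. Their products sum to zero, so they all vanish. Thus $\Pi$ is injective.

Let $N$ be the incidence matrix with one row removed, and let $Z$ be the matrix whose columns are the fundamental cycles of $\tau$. Write $D_x$ for the diagonal matrix with entries $x_e$. Where no $f_e$ vanishes, the derivative of $\Pi$ is $D_b\,[-D_\kappa N^{\mathsf T}\ \ Z]$. Stack $N$ on top of the coordinate projection onto $E\setminus\tau$. This square matrix has determinant $\pm1$, and its product with $[-D_\kappa N^{\mathsf T}\ \ Z]$ is

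$$\begin{pmatrix}-ND_\kappa N^{\mathsf T}&0\\ *&I\end{pmatrix}.$$

By the matrix-tree theorem, the Jacobian determinant of $\Pi$ has absolute value $J$. Hence $\Pi(t,f)$ has density one on its image in $(0,1)^E$. The total mass is one, and (b) follows. ∎

Formula (2.2) is related to the finite-sample density of regression quantiles [KB]. Mordant [Mo] uses a change of variables with a directed matrix-tree factor for the assignment problem on the complete graph. Part (b) is similar in spirit to Xu's identity [Xu] between expected matching costs and transport to Dirichlet masses.

We now use (b) to replace Problem 1 by a strictly convex problem. For $0<U<1$, define $\psi(t,U)$ by $P(t,\psi(t,U))=U$. It is jointly continuous and strictly increasing in $t$, and it vanishes at $t_0(U)=\bar F^{-1}(U)$. Put

$$\Psi(t,U)=\int_{t_0(U)}^t\psi(s,U)\,ds\ \ge 0 .$$

**Lemma 2.** *There are functions $m\in L^2(0,1)$ and $K\in L^1(0,1)$, and a continuous function $w>0$ on $(0,1)$, such that*

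$$|\psi|\le m(U),\qquad 0<\partial_t\psi=\kappa(t,\psi)\le K(U)\quad(t\ne t_0),$$

$$w(U)\,(|t-t_0|-1)\le\Psi(t,U)\le m(U)\,|t-t_0| .$$

*Moreover, $m|t_0|$ is integrable.*

*Proof.* Let $U^*=\min(U,1-U)$. If $\psi>0$, then $F(t)S(\psi)=1-U$, so both factors are at least $U^*$. If $\psi<0$, the same holds for $\bar F(t)$ and $S(|\psi|)$.

By (A2), $S(x)\le e^{-x/C}$, so we can take $m=C\log(1/U^*)$. Implicit differentiation gives $\partial_t\psi=\kappa$, and (A1) and (A2) bound this by $K=C^2(U^*)^{\alpha-1}$. Take $w=\min_\pm|\psi(t_0\pm1,U)|$. Finally, $t_0(U)$ is distributed as a cost, so it lies in $L^2$. ∎

For every $U\in(0,1)^E$, the *energy* $\sum_e\Psi(t_e,U_e)$ has a unique minimizer among tensions. It is characterized by the condition that $f_e=\psi(t_e,U_e)$ is a circulation. Theorem 1(b) therefore gives the following.

**Corollary 1.** *For independent uniform $U_e$, the minimizer of the energy and its circulation have the law of the optimal pair of Problem 1.*

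**Note 1.** The proof of (a) applies to other piecewise linear costs. Drop the capacities, and let the cost on $e$ interpolate $f^2/2$ linearly between the points of $\theta_e+\mathbf Z$, where the $\theta_e$ are independent and uniform on $[0,1)$. Then both $a$ and $b$ are the indicator of $|t-f|<1/2$. In this model the optimal basis is exactly uniform.

## 3 The infinite lattice

Attach independent uniform variables $U_e$ to all edges of $\mathbf Z^2$. Let $(t^L,f^L)$ be the pair that they determine on $\Gamma_L$ by Corollary 1. We often omit the argument $U_e$. The symbol $\mathbf e$ denotes an independent, uniformly chosen edge of $\Gamma_L$.

A function on vertices or edges is *stationary* if it is a measurable function of $U$ that commutes with translations. For a stationary function $X$ on edges, $\langle X\rangle$ is the sum of its expectations on the two edges leaving the origin. We regard a vector $v\in\mathbf R^2$ as a function on edges in the same way as $p$. Define

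$$W_L(p)=L^{-2}\,\mathrm E\sum_e\Psi(t^L_e),\qquad W(p)=\inf_\phi\,\langle\Psi(p+\nabla\phi)\rangle ,$$

where $\phi$ ranges over the bounded stationary functions on vertices. The function $W$ is finite and convex. The next two lemmas follow the usual variational approach to homogenization [DM].

**Lemma 3.** *$W_L(p)\to W(p)$ for every $p$.*

*Proof.* Given $\phi$, use the potential that equals $\phi$ at the interior vertices and zero on the boundary. Its tension $\tilde t$ is bounded, and equals $p+\nabla\phi$ on all but $O(L)$ edges. Hence

$$W_L(p)\le L^{-2}\,\mathrm E\sum_e\Psi(\tilde t_e)=\langle\Psi(p+\nabla\phi)\rangle+O(1/L). \tag{3.1}$$

Conversely, take the minimizing potential on $\Gamma_L$ that vanishes on the boundary, and replace it by zero whenever its maximum norm exceeds $M$. By dominated convergence, its expected energy tends to $L^2W_L(p)$ as $M\to\infty$.

Tile the plane by translates of the box, and use this rule in each tile. Average the resulting potential over the $L^2$ positions of the tiling. The average is a bounded stationary function. Convexity of $\Psi$ now gives $W(p)\le W_L(p)+O(1/L)$. ∎

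**Lemma 4.** *There is a stationary function $t$ on edges such that $t^L_{\mathbf e}-t_{\mathbf e}\to0$ in probability. If $\phi_k$ is a minimizing sequence for $W(p)$, then $p+\nabla\phi_k\to t$ in probability.*

*Proof.* The expectation of $\Psi(t^L_{\mathbf e})$ is bounded in $L$. By Lemma 2, the pairs $(t^L_{\mathbf e},U_{\mathbf e})$ are tight in $\mathbf R\times(0,1)$. Put

$$\Delta(s,r,U)=\Psi(s,U)-\Psi(r,U)-\psi(r,U)(s-r)\ \ge0 .$$

Fix $\varepsilon>0$. By strict convexity, $\Delta$ is bounded away from zero when $|s-r|\ge\varepsilon$ and $(r,U)$ stays in a compact set.

Let $\tilde t$ be the tension in (3.1) for $\phi=\phi_k$. Since $f^L$ is orthogonal to $\tilde t-t^L$, Lemma 3 gives

$$L^{-2}\,\mathrm E\sum_e\Delta(\tilde t_e,t^L_e,U_e)\ \longrightarrow\ \langle\Psi(p+\nabla\phi_k)\rangle-W(p).$$

The right side tends to zero with $k$. Therefore

$$\lim_{k\to\infty}\limsup_{L\to\infty}\ \Pr\big(|(p+\nabla\phi_k)_{\mathbf e}-t^L_{\mathbf e}|\ge\varepsilon\big)=0 .$$

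By stationarity and the triangle inequality, $p+\nabla\phi_k$ is Cauchy in probability on each edge. Its limit $t$ has both properties. ∎

Put $f_e=\psi(t_e,U_e)$. Then $f^L_{\mathbf e}-f_{\mathbf e}\to0$ in probability. Both flows are bounded by $m(U)$, so the convergence also holds in mean. Thus the throughput exists, and $q(p)\cdot v=\langle fv\rangle$ for every $v\in\mathbf R^2$.

The function $\kappa$ is discontinuous at zero flow, so we need the following.

**Lemma 5.** *Almost surely $f_e\ne0$ for every edge $e$.*

*Proof.* On $\Gamma_L$, replace $U_{\mathbf e}$ by an independent copy $U'_{\mathbf e}$, and let $(t',f')$ be the new pair. Decompose the circulation $d=f'-f^L$ into cycles that follow the signs of $d$. On every edge other than $\mathbf e$, the difference $t'-t^L$ has the sign of $d$. This difference sums to zero around a cycle, so every cycle of the decomposition uses $\mathbf e$. Hence

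$$|d_e|\le|d_{\mathbf e}|\quad\text{for all } e. \tag{3.2}$$

Suppose the lemma fails. Then there are $\theta>0$ and sequences $L\to\infty$ and $\varepsilon\to0$ along which $\Pr(|f^L_{\mathbf e}|\le\varepsilon)\ge\theta$. Given $\mathbf e$ and the variables on the other edges, $f^L_{\mathbf e}$ and $f'_{\mathbf e}$ are independent and identically distributed. So $|d_{\mathbf e}|\le2\varepsilon$ with probability at least $\theta^2$.

Consider both pairs on the four edges of a lattice square containing $\mathbf e$. By tightness, we can pass to a limit in law of their values, together with the uniform variables. By (3.2), the two limit flows agree on all four edges with probability at least $\theta^2$.

On this event the tensions agree on the three edges other than $\mathbf e$, because $\psi$ is strictly increasing. Summing around the square shows that they agree on $\mathbf e$ too. Applying $P$ gives $U_{\mathbf e}=U'_{\mathbf e}$, an event of probability zero. ∎

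Set $\kappa_e=\kappa(t_e,f_e)$. These conductances are stationary and ergodic, being functions of $U$, and $0<\kappa_e\le K(U_e)$.

The network $(\mathbf Z^2,\kappa)$ is almost surely recurrent. Indeed, $\mathrm E\kappa_e<\infty$, so the logarithmic test function bounds the expected effective conductance from the origin to distance $R$ by $O(1/\log R)$. On a recurrent network, the free and wired limits of the spanning tree measures coincide. The limit is a single tree, and Wilson's algorithm [Wi] generates it from any root [BLPS]. Let $T$ be this tree.

**Proposition 1.** *Assume (A1) and (A2). For every $p$, the optimal basis $T_L$, seen from a uniformly chosen vertex, converges locally in law to $T$.*

*Proof.* Fix a finite edge set $Y$ and a box $\Lambda$ containing it, both placed relative to the chosen vertex. By Theorem 1(a) and the monotonicity of spanning tree measures [BLPS], the conditional probability of $Y\subset T_L$ lies between the wired and the free probabilities in $\Lambda$, computed with conductances $\kappa(t^L_e,f^L_e)$.

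These two probabilities are continuous functions of the finitely many conductances in $\Lambda$, which converge by Lemmas 4 and 5. Let $L\to\infty$, and then let $\Lambda$ increase to $\mathbf Z^2$. The events $Y\subset T$ determine the law of $T$. ∎

The *effective conductance* of the network is the positive semidefinite matrix $\Sigma(p)$ given by

$$v^{\mathsf T}\Sigma(p)\,v=\inf_\phi\,\langle\kappa\,(v+\nabla\phi)^2\rangle, \tag{3.3}$$

again over bounded stationary $\phi$. The standard lower bound for $\Sigma$ requires $\mathrm E[1/\kappa_e]<\infty$, which we do not have. We compare $\Sigma$ with the curvature of $W$ instead.

**Lemma 6.** *$W$ is differentiable, and $\nabla W(p)=q(p)$. For every $v$, as $s\to0$,*

$$W(p+sv)\le W(p)+s\,q(p)\cdot v+\tfrac12s^2\,v^{\mathsf T}\Sigma(p)\,v+o(s^2).$$

*Proof.* Fix $\phi$ and put $g=v+\nabla\phi$. Use $\phi_k+s\phi$ as a test function for $W(p+sv)$. The function $\Psi(\cdot,U)$ is $m(U)$-Lipschitz, so Lemma 4 and dominated convergence give

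$$W(p+sv)-W(p)\le\langle\Psi(t+sg)-\Psi(t)\rangle=s\langle fg\rangle+\tfrac12s^2\langle\kappa g^2\rangle+o(s^2).$$

The last step uses Lemma 5 and domination by $K(U)$.

Taking $v=0$ and both signs of $s$ shows that $\langle f\,\nabla\phi\rangle=0$. Hence $\langle fg\rangle=q(p)\cdot v$. Now take the infimum over $\phi$. The resulting bound shows that $q(p)$ is the only subgradient of the convex function $W$ at $p$. ∎

**Lemma 7.** *There are constants $c_1,c_2>0$ such that $W(p)\ge c_1|p|-c_2$ for all $p$.*

*Proof.* We may suppose $|p_1|\ge|p_2|$. Call $e$ *open* if $\beta\le U_e\le1-\beta$, where $\beta>0$ is a small constant. By Lemma 2, there are constants $w_0,C_0>0$ such that $\Psi(t,U_e)\ge w_0(|t|-C_0)$ on open edges.

Consider the rectangle $[0,L]\times[1,L/2]$. A dual path separating its left side from its right side has length $\ell\ge L/3$. There are $O(L3^\ell)$ such paths of length $\ell$. Each crosses fewer than $\ell/2$ open edges with probability at most $2^\ell(2\beta)^{\ell/2}$. For small $\beta$, Menger's theorem therefore gives at least $L/6$ edge-disjoint open crossings from left to right, with probability tending to one.

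The potential vanishes at both ends of a crossing. So the sum of $|t^L_e|$ along it is at least $|p_1|L-|p_2|L/2\ge|p_1|L/2$. Since $\Psi\ge0$, Lemma 3 gives $W(p)\ge w_0(|p_1|/12-2C_0)$. ∎

Let $Q=\{q(p):p\in\mathbf R^2\}$ be the set of attainable throughputs.

**Theorem 2.** *Assume (A1) and (A2). The set $Q$ contains a neighbourhood of the origin. For Lebesgue almost every $q\in Q$ there is exactly one $p$ with $q(p)=q$, and $\Sigma(p)$ is positive definite.*

*Proof.* Let $W^*$ be the Legendre transform of $W$. By Lemma 6, $q(p)=q$ if and only if $p$ is a subgradient of $W^*$ at $q$. Thus $Q$ lies between the convex set $\{W^*<\infty\}$ and its interior. By Lemma 7, this interior contains the origin.

The boundary of a convex set is null. By Alexandrov's theorem, $W^*$ has a second-order expansion at almost every interior point $q$. At such a point the subgradient $p$ is unique, and there is $M>0$ such that

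$$W^*(q')\le W^*(q)+p\cdot(q'-q)+M|q'-q|^2$$

for all $q'$ near $q$. Take $q'=q+sv/(2M)$ with $s$ small. Then

$$W(p+sv)\ \ge\ (p+sv)\cdot q'-W^*(q')\ \ge\ W(p)+s\,q\cdot v+\frac{s^2|v|^2}{4M}.$$

Comparison with Lemma 6 gives $v^{\mathsf T}\Sigma(p)v\ge|v|^2/(2M)$. ∎

## 4 The scaling limit

The *random walk* on a network steps along an edge with probability proportional to its conductance. Curves are compared in the uniform distance modulo increasing reparametrization. We quote two theorems.

**Fact 1** ([KV], [DFGW]; see also [Bi]). *Suppose the conductances on $\mathbf Z^2$ are positive, stationary and ergodic, and have finite mean. Then the diffusively rescaled random walk from the origin converges weakly, in probability with respect to the conductances, to a possibly degenerate Brownian motion. Its covariance is a positive multiple of the matrix (3.3).*

In (3.3) it makes no difference whether $\phi$ is a function of $U$ or of the conductances alone. Conditioning $\phi$ on the conductances does not increase the quadratic form.

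**Fact 2** ([YY, Theorem 1.1]). *Take a connected network with a locally finite straight-line planar embedding and a vertex at $0$, and scale it by factors $\delta_n\to0$. Suppose the random walk from $0$, stopped on leaving the unit disc, converges weakly as a curve to planar Brownian motion stopped in the same way. Then the loop-erasure of its reversal converges weakly to radial SLE₂ from a uniform boundary point to $0$.*

The loop-erasure of the reversed walk has the law of the reversed loop-erasure (see [LSW]). By Wilson's algorithm, Fact 2 therefore describes the branch from $0$ in the spanning tree with the exterior of the disc wired.

Let $\mathsf S_R$ be the law of radial SLE₂ in the disc of radius $R>1$, started uniformly and traced backwards from $0$ until its modulus first equals one. Call $R$ *regular* if this stopping operation is almost surely continuous at the curve. The first time of reaching a given modulus is monotone in that modulus, so by scaling all but countably many $R$ are regular.

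Whole-plane SLE₂ between $\infty$ and $0$ is the limit of radial SLE₂ in large discs [La, Section 6.6]. We write $\mathsf S$ for the law of its piece from $0$ to the unit circle, that is, the limit of $\mathsf S_R$ as $R\to\infty$ through regular values.

Our tree $T$ has no wired boundary, so we must compare it with the wired trees. Suppose $\Sigma(p)$ is positive definite, and put $A=\Sigma(p)^{-1/2}$. For the next two lemmas, fix conductances and a sequence $\delta_n\to0$ with the following two properties:

- The network is recurrent.
- Under the embeddings $x\mapsto\delta_nAx$, the walk from $0$ converges to planar Brownian motion, up to a linear change of time.

We identify vertices with their images, and write $B_r$ for the set of vertices of modulus less than $r$. A *stem* is a self-avoiding path from $0$, stopped at its first vertex outside $B_1$. That vertex is its *tip*. For large $n$, every stem lies in $B_2$. For a stem $\eta$, let $H_\eta(x)$ be the probability that the walk from $x$ first meets $\eta$ at its tip.

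**Lemma 8.** *For every $\varepsilon>0$ there is $R_0$ such that, for all large $n$, all stems $\eta$ and all $y,y'\notin B_{R_0}$,*

$$H_\eta(y)\ge(1-2\varepsilon)H_\eta(y').$$

*Proof.* Let $z$ be the first vertex outside $B_{R_0}$ visited by the walk from $0$. Consider the event that, after reaching $z$, the walk does both of the following:

1. It surrounds the origin by a loop in $B_{R_0}\setminus B_{2r}$ before it enters $B_{2r}$.
2. It surrounds the origin by a loop in $B_r\setminus B_3$ before it enters $B_3$.

In each dyadic annulus that it crosses, Brownian motion has a fixed positive chance of making such a loop in a way that is stable under small perturbations. So if $r$ and $R_0/r$ are large, the event has probability at least $1-\varepsilon$ for all large $n$.

The function $H=H_\eta$ is bounded and harmonic off $\eta$. Every vertex $x$ is joined to $\eta$ by a path on which $H\ge H(x)$. Otherwise the walk from $x$ would leave the component of $\{H\ge H(x)\}$ containing $x$ no later than it meets $\eta$, contradicting optional stopping. In the same way, $x$ is joined to $\eta$ by a path on which $H\le H(x)$.

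Let $M$ be the supremum of $H$ outside $B_r$. For $x\notin B_r$, the loop in 2 meets the first kind of path from $x$, by planarity. Stop the walk from $z$ on that path or on $\eta$. This gives $\mathrm EH(z)\ge(1-\varepsilon)H(x)$, and hence $\mathrm EH(z)\ge(1-\varepsilon)M$.

The loop in 1 meets the second kind of path from $y$. Stop the walk from $z$ on that path or on entering $B_{2r}$. It stops outside $B_r$, so $\mathrm EH(z)\le H(y)+\varepsilon M$.

Together these give $H(y)\ge(1-2\varepsilon)M$, and $M\ge H(y')$. ∎

**Lemma 9.** *Let $\varepsilon$, $R_0$ and $n$ be as in Lemma 8, and let $R\ge R_0$ and $y\notin B_{R_0}$. Let $T^R$ be the spanning tree of the network in which the vertices outside $B_R$ are merged into one vertex $\partial$. The stem of the path from $0$ to $y$ in $T$ and the stem of the path from $0$ to $\partial$ in $T^R$ have laws within total variation distance $2\varepsilon$.*

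*Proof.* Condition on $\eta\subset T$, contract $\eta$, and apply Wilson's algorithm rooted there. This shows that the first stem equals $\eta$ with probability $\Pr(\eta\subset T)\,H_\eta(y)$.

Likewise, the second stem equals $\eta$ with probability $\Pr(\eta\subset T^R)\,H^R$. Here $H^R$ is the probability that the walk from $\partial$ in the wired network first meets $\eta$ at its tip. Wired probabilities increase with the domain [BLPS], so

$$\Pr(\eta\subset T^R)\le\Pr(\eta\subset T). \tag{4.1}$$

We claim that $H^R$ is an average of values of $H_\eta$ outside $B_R$. Let $\chi(x)$ be the probability that the walk from $x$ meets $\eta$ before it is outside $B_R$, and put

$$\mathcal L\chi(x)=\sum_{x'}\kappa_{xx'}\big(\chi(x')-\chi(x)\big).$$

The function $\mathcal L\chi$ is nonpositive on $\eta$, nonnegative outside $B_R$, and zero elsewhere. Its positive and negative parts have the same mass $I_R$, the effective conductance between $\eta$ and $\partial$. Write its positive part as $I_R\mu$, where $\mu$ is a probability measure. By reversibility, its value at the tip is $-I_RH^R$.

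Since $\chi$ has finite support, summation by parts gives

$$I_R\Big(\sum_x\mu(x)H_\eta(x)-H^R\Big)=\sum_xH_\eta\,\mathcal L\chi=\sum_x\chi\,\mathcal LH_\eta=\sum_{x\in\eta}\mathcal LH_\eta(x).$$

The right side does not depend on $R$. The left side has absolute value at most $I_R$, which tends to zero as $R\to\infty$ by recurrence. Hence both sides vanish for every $R$, and the claim follows.

Lemma 8 now gives $H_\eta(y)\ge(1-2\varepsilon)H^R$. With (4.1), this shows that the first law is at least $1-2\varepsilon$ times the second at every stem. Both are probability measures, so their distance is at most $2\varepsilon$. ∎

**Theorem 3.** *Assume (A1) and (A2). For Lebesgue almost every $q\in Q$, the following holds for the subsidy $p$ with $q(p)=q$, the limit $T$ of the optimal bases, and $A=\Sigma(p)^{-1/2}$.*

*Let $y_\delta\in\mathbf Z^2$ be deterministic vertices with $\delta|y_\delta|\to\infty$ as $\delta\to0$, and let $\gamma_\delta$ be the path in $T$ from $0$ to $y_\delta$. Then $\delta A\gamma_\delta$, stopped on reaching the unit circle, converges in law to whole-plane SLE₂ traced from $0$ and stopped in the same way.*

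*The same conclusion holds at every $p$ for which $\Sigma(p)$ is positive definite.*

*Proof.* By Theorem 2 it suffices to prove the last assertion. Take any sequence of values of $\delta$ tending to zero. By Fact 1 it has a subsequence $\delta_n$ along which, for almost all conductances, the embedded walk converges to planar Brownian motion. Fix such conductances, with the network recurrent.

Let $\varepsilon>0$, and let $R\ge R_0$ be regular. Apply Fact 2 with scale factors $\delta_n/R$. It shows that the stem of the wired branch converges in law to $\mathsf S_R$.

For large $n$ the image of $y_{\delta_n}$ lies outside $B_{R_0}$. By Lemma 9, the Prokhorov distance between the law of the stem of $\delta_nA\gamma_{\delta_n}$ and $\mathsf S_R$ is therefore at most $2\varepsilon+o(1)$. A stem is within distance $O(\delta_n)$ of the curve stopped at the unit circle.

Let $R\to\infty$, and then let $\varepsilon\to0$. This proves convergence to $\mathsf S$ for almost all conductances. Averaging over the conductances gives convergence along the subsequence. The original sequence was arbitrary, so the theorem follows. ∎

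Replacing $\delta$ by a constant multiple gives the same statement for a circle of any radius.

**Note 2.** Since $T$ is connected, its path between two given vertices is determined by finitely many edges. By Proposition 1, $\gamma_\delta$ is thus the limit in law of the chain of employees shifted in Problem 1 when a little work is moved from a uniformly chosen site $x$ to the site $x+y_\delta$. Theorem 3 describes this chain when first $L\to\infty$ and then $\delta\to0$.

## 5 Concluding remarks

Under (A1) and (A2), and at almost every throughput, the augmenting paths of this random linear program have a conformally invariant limit in suitable linear coordinates. The proof needs no rotational symmetry of the data and no explicit solution.

Three questions remain open.

First, we expect $\Sigma(p)$ to be positive definite for every $p$, which would remove the words "almost every" from Theorem 3. The case $p=0$ with symmetric costs is the most attractive. There $\Sigma(0)$ is a multiple of the identity, so no change of coordinates would be needed. We have not proved that this multiple is positive.

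Second, Theorem 3 concerns one path in the infinite-volume tree. We have not treated the joint limit of several paths, or paths whose diameter is comparable with $L$.

Third, the lattice models simulated in [Mi] and [CFG] have unit capacities. Their flows are integral, so the density (2.2) does not exist, and they need another argument.
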